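\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gf}{\mathcal{G}_{\mathrm f}}
\newcommand{\Gc}{\mathcal{G}_{\mathrm c}}
\newcommand{\Lv}{\mathtt{L}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Multilevel MCMC Error Bound for\\[4pt]
Partially Observed Time-Changed SDEs}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Bayesian parameter estimation for a time-changed stochastic differential
equation (SDE) that is observed with noise at discrete times. Zhao and Jasra bounded the
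mean square error (MSE) of a multilevel Markov chain Monte Carlo (MCMC) estimator for this
problem. We give a short, self-contained proof of their theorem under their assumptions.
Once the weights are normalized and the test function is centered, the error at each level
is a sum of two products and its bias is a sum of two covariances. The Cauchy--Schwarz
inequality then suffices, and the chains need not be reversible. Separately, we show that
the assumption on the strong error of the discretization cannot be removed.
\end{abstract}

\section{Introduction}

A diffusion run on the clock of an inverse subordinator stays at rest for random periods,
which makes it a common model of sub-diffusion \cite{kobayashi}. When such a process is
observed with noise, the posterior law of its parameters usually has to be approximated
twice, by discretizing time and by MCMC. Multilevel Monte Carlo \cite{giles} lowers the
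cost of doing so by combining several step sizes.

In this article we revisit the main theorem of Zhao and Jasra \cite[Theorem 4.1]{zj}, an
MSE bound for the multilevel MCMC method of \cite{jklz} applied to time-changed SDEs. Each
level of that method contributes a difference of two ratios of ergodic averages. The
difficulty is to show that the second moment and the bias of its error are both small in
the step size and in the number of iterations simultaneously. The second moment was
bounded in \cite{jklz} with an algebraic identity from \cite{mlpf}, which splits a
difference of differences of ratios into six terms; see \cite{jhxb,jw} for related
multilevel bounds. The proof in \cite{zj} applies the six-term identity twice, once for
each quantity, and writes out two of the six cases each time. It also imports two results
from \cite{jklz}: an estimate on the weights, proved by induction on the number of
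observations, and a variance bound, proved through the spectral gap of a reversible chain.

Our proof replaces the six terms by the two in \eqref{eq:key}. These have the same form, a
bounded factor of small variance times a small factor of \emph{mean zero}, so one argument
covers both terms and both moments. The estimate on the weights and the variance bound
take a few lines each and are proved here. For a single ratio, writing the bias as a
covariance goes back to Hartley and Ross \cite{hr}, and centering the test function is
standard in importance sampling \cite[proof of Theorem 2.1]{apss}. What we add is that,
if the two weights are also normalized separately, this device survives taking the
difference of two ratios and keeps the small factor that the multilevel method needs.

Section \ref{sec:problem} gives the model and Section \ref{sec:method} the estimator. The
theorem is stated in Section \ref{sec:theory} and proved in Appendix \ref{app:proof}.
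Appendix \ref{app:strong}, which the proof does not use, concerns the role of one of the
assumptions.

\section{Problem formulation}\label{sec:problem}

\subsection{Model}

Let $B$ be a standard Brownian motion in $\mathbb{R}^{d_x}$, let $D$ be an independent
subordinator, and put $L_t=\inf\{s\geq 0:D_s>t\}$. For
$\theta\in\Theta\subset\mathbb{R}^{d_\theta}$ the hidden process solves
\[
dX_t=a_\theta(X_t)\,dL_t+\sigma(X_t)\,dB_{L_t},
\]
where $X_0$ has density $\mu_\theta$ and is independent of $(B,D)$. The following
condition serves only to make the model well defined.
\begin{itemize}
\item[(\textbf{A1})] The coefficients $a_\theta$ and $\sigma$ are globally Lipschitz and
of linear growth, uniformly in $\theta$.
\end{itemize}
The data $y_1,\dots,y_T\in\mathsf{Y}$ are fixed. Given the hidden process the observations
are independent, and the $k$th has density $G_\theta(X_k,\cdot)$.

\subsection{Bayesian Parameter Estimation}

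Give $\theta$ a prior density $\overline\pi$. For bounded measurable
$\varphi:\Theta\to\mathbb{R}$, the quantity to be computed is the posterior mean
\[
\pi(\varphi)=\frac{\E\big[\varphi(\theta)\prod_{k=1}^TG_\theta(X_k,y_k)\big]}
{\E\big[\prod_{k=1}^TG_\theta(X_k,y_k)\big]},
\]
where the expectations are under the prior law of $(\theta,X)$. In general we write
$\eta(h)=\int h\,d\eta$.

\section{Methodology}\label{sec:method}

\subsection{Time Discretization}

For $l\in\mathbb{N}_0$ let $\Delta_l=2^{-l}$. On the grid of mesh $\Delta_l$ in $[0,T]$
define the Euler--Maruyama approximation by $X^l_0=X_0$ and
\begin{equation}\label{eq:euler}
X^l_{t+\Delta_l}=X^l_t+a_\theta(X^l_t)\,(L_{t+\Delta_l}-L_t)
+\sigma(X^l_t)\,(B_{L_{t+\Delta_l}}-B_{L_t}).
\end{equation}
Levels are coupled synchronously, that is, they share $\theta$, $X_0$, $B$ and $L$. Let
$U^l$ be the path of $(X^l,L)$ on the grid and set $G^l_k=G_\theta(X^l_k,y_k)$.

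The level-$l$ posterior $\pi^l$ is the probability with density proportional to
$\prod_kG^l_k$ with respect to the prior law of $(\theta,U^l)$. For $l\geq1$, let $Q^l$ be
the prior law of $(\theta,U^l,U^{l-1})$, and define a probability $\check\pi^l$ and two
weights by
\[
\frac{d\check\pi^l}{dQ^l}\propto\prod_{k=1}^T(G^l_k+G^{l-1}_k),\qquad
\Gf=\prod_{k=1}^T\frac{G^l_k}{G^l_k+G^{l-1}_k},\qquad
\Gc=\prod_{k=1}^T\frac{G^{l-1}_k}{G^l_k+G^{l-1}_k}.
\]
The factors $G^l_k+G^{l-1}_k$ cancel, so that
\begin{equation}\label{eq:change}
\frac{\check\pi^l(\varphi\,\Gf)}{\check\pi^l(\Gf)}=\pi^l(\varphi),\qquad
\frac{\check\pi^l(\varphi\,\Gc)}{\check\pi^l(\Gc)}=\pi^{l-1}(\varphi).
\end{equation}

\subsection{Bayesian Estimation}

For each $l\in\{0,\dots,\Lv\}$ run a Markov chain $Z^l_0,\dots,Z^l_{N_l}$ with kernel
$K_l$ and invariant probability $\Upsilon_l$. The state may include auxiliary variables,
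as in particle MCMC. We require only that a measurable map of the state carries
$\Upsilon_0$ to $\pi^0$, and $\Upsilon_l$ to $\check\pi^l$ for $l\geq1$; functions are
composed with this map without comment. As in \cite{zj}, the chains are independent and
$Z^l_0\sim\Upsilon_l$. With $S_l(h)=(N_l+1)^{-1}\sum_{i=0}^{N_l}h(Z^l_i)$, the estimator is
\[
\widehat\pi^{\Lv}(\varphi)=S_0(\varphi)+\sum_{l=1}^{\Lv}\left\{
\frac{S_l(\varphi\,\Gf)}{S_l(\Gf)}-\frac{S_l(\varphi\,\Gc)}{S_l(\Gc)}\right\}.
\]

\section{Theoretical Result}\label{sec:theory}

The remaining hypothesis of \cite{zj}, called (A2), is recalled in Appendix
\ref{app:ass}. We write $\mathsf{B}_{\mathrm{b,Lip}}(\mathsf{Z})$ for the bounded,
globally Lipschitz real functions on a space $\mathsf{Z}$.

\begin{theorem}[{\cite[Theorem 4.1]{zj}}]\label{thm:main}
Assume (A1--2), and fix $T\in\mathbb{N}$ and
$\varphi\in\mathsf{B}_{\mathrm{b,Lip}}(\Theta)$. There is a $C<+\infty$ such that, for all
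$\Lv,N_0,\dots,N_{\Lv}\in\mathbb{N}$,
\[
\E\Big[\big(\widehat\pi^{\Lv}(\varphi)-\pi(\varphi)\big)^2\Big]\leq
C\left(\frac{1}{N_0+1}+\sum_{l=1}^{\Lv}\frac{\Delta_l}{N_l+1}
+\sum_{l=2}^{\Lv}\sum_{q=1}^{l-1}\frac{\Delta_l^{1/2}}{N_l+1}\,
\frac{\Delta_q^{1/2}}{N_q+1}+\Delta_{\Lv}^2\right).
\]
\end{theorem}

Since $\sum_{l>q}\Delta_l^{1/2}=(1+\sqrt2)\Delta_q^{1/2}$, the double sum is at most
$1+\sqrt2$ times the single sum and may be omitted. The complexity statement of \cite{zj}
follows in the usual way. Given $\epsilon\in(0,1)$, take
$\Lv=\lceil\log_2(1/\epsilon)\rceil$ and $N_l=\lceil\epsilon^{-2}\Delta_l\Lv\rceil$. The
MSE is then $\mathcal{O}(\epsilon^2)$, and the cost $\sum_lN_l\Delta_l^{-1}$ is
$\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$ as $\epsilon\to0$.

\appendix

\section{Proof of Main Result}\label{app:proof}

\subsection{Additional Assumption}\label{app:ass}

Let $\E_{\theta,x_0}$ denote expectation given $\theta$ and $X_0=x_0$. The assumption
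refers to a constant $C(x_0)$ for which
\begin{equation}\label{eq:strong}
\E_{\theta,x_0}\Big[\big|\phi(\theta,X^l_k)-\phi(\theta,X^{l-1}_k)\big|^2\Big]
\leq C(x_0)\max\{\|\phi\|_{\mathrm{Lip}},\|\phi\|_{\mathrm{Lip}}^2\}\,\Delta_l
\end{equation}
for all $\theta\in\Theta$, $l\geq1$, $1\leq k\leq T$ and
$\phi\in\mathsf{B}_{\mathrm{b,Lip}}(\Theta\times\mathbb{R}^{d_x})$.

\begin{itemize}
\item[(\textbf{A2})]
\begin{enumerate}
\item For each $y\in\mathsf{Y}$, the map $(\theta,x)\mapsto G_\theta(x,y)$ is globally
Lipschitz and takes values in an interval
$[\underline C,\overline C]\subset(0,\infty)$.
\item The constant in \eqref{eq:strong} satisfies
$\iint C(x_0)\mu_\theta(x_0)\overline\pi(\theta)\,dx_0\,d\theta<+\infty$.
\item There are $\xi\in(0,1)$ and probabilities $\zeta_l$ with
$K_l(z,\cdot)\geq\xi\zeta_l$ for every $l\geq 0$ and every state $z$.
\item For each $\varphi\in\mathsf{B}_{\mathrm{b,Lip}}(\Theta)$ there is a $C<+\infty$ with
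$|\pi^l(\varphi)-\pi(\varphi)|\leq C\Delta_l$ for every $l\geq0$.
\end{enumerate}
\end{itemize}

These are the four conditions of \cite[(A2)]{zj}. The proof there also uses reversibility
of the kernels and a first-moment version of \eqref{eq:strong}; we need neither. Item 2
includes the requirement that \eqref{eq:strong} holds with an almost surely finite
constant. In \cite{zj} this finiteness is attributed to \cite{jk}, but that paper treats a
different scheme and we do not appeal to it. Appendix \ref{app:strong} shows that item 2
has to be a hypothesis.

\subsection{Proof of Theorem \ref{thm:main}}

Below, $C$ is a finite constant that may change between occurrences and does not depend on
the levels or the sample sizes. The first lemma is of a well-known type (see e.g.\
\cite[Section 5]{lmn} and \cite[Section 5]{sv}); we include a direct proof.

\begin{lem}\label{lem:var}
Assume (A2) 3. For every $l\geq0$ and every bounded measurable $h$,
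\[
\Var\big(S_l(h)\big)\leq\frac{4\,\Upsilon_l(h^2)}{\xi\,(N_l+1)}.
\]
\end{lem}

\begin{proof}
Drop the index $l$. Centering $h$ does not increase $\Upsilon(h^2)$, so suppose
$\Upsilon(h)=0$. The kernel $R=K-\xi\zeta$ satisfies $0\leq R\leq K$ and has mass $1-\xi$.
The function $Kh$ is centered and differs from $Rh$ by a constant. Hence, by
Cauchy--Schwarz and invariance,
\[
\Upsilon\big((Kh)^2\big)\leq\Upsilon\big((Rh)^2\big)
\leq(1-\xi)\,\Upsilon\big(R(h^2)\big)\leq(1-\xi)\,\Upsilon(h^2).
\]
Iterating gives
$|\E[h(Z_i)h(Z_j)]|=|\Upsilon(h\,K^{|i-j|}h)|\leq\rho^{|i-j|}\Upsilon(h^2)$ with
$\rho=\sqrt{1-\xi}$. Now sum over $i,j$ and use
$\sum_{m\in\mathbb{Z}}\rho^{|m|}=(1+\rho)^2/\xi\leq4/\xi$.
\end{proof}

Define the errors at the individual levels by $e_0=S_0(\varphi)-\pi^0(\varphi)$ and
\[
e_l=\left\{\frac{S_l(\varphi\,\Gf)}{S_l(\Gf)}-\pi^l(\varphi)\right\}
-\left\{\frac{S_l(\varphi\,\Gc)}{S_l(\Gc)}-\pi^{l-1}(\varphi)\right\},\qquad l\geq1.
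\]

\begin{lem}\label{lem:level}
Assume (A2) 1.--3.\ and let $\varphi$ be bounded and measurable. For every $l\geq1$,
\[
\E[e_l^2]\leq\frac{C\Delta_l}{N_l+1},\qquad
|\E[e_l]|\leq\frac{C\Delta_l^{1/2}}{N_l+1}.
\]
\end{lem}

\begin{proof}
Write $n=N_l+1$, $\hat h=S_l(h)$ and $\|h\|=\check\pi^l(h^2)^{1/2}$.

By (A2) 1., we have $d\check\pi^l/dQ^l\leq C$ and $1/C\leq\Gf,\Gc\leq1$. Each weight is a
product of factors in $[0,1]$, so $|\Gf-\Gc|\leq C\sum_k|G^l_k-G^{l-1}_k|$. Thus (A2) 2.,
applied with $\phi(\theta,x)=G_\theta(x,y_k)$, gives $\|\Gf-\Gc\|\leq C\Delta_l^{1/2}$.

Normalize the weights and center $\varphi$ by setting
\[
f=\frac{\Gf}{\check\pi^l(\Gf)},\qquad g=\frac{\Gc}{\check\pi^l(\Gc)},\qquad
u=f\,\big(\varphi-\pi^l(\varphi)\big),\qquad v=g\,\big(\varphi-\pi^{l-1}(\varphi)\big).
\]
Then $1/C\leq f,g\leq C$ and $|v|\leq C$. Under $\check\pi^l$, the functions $f,g$ have
mean one and, by \eqref{eq:change}, $u,v$ have mean zero. Moreover
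\[
f-g=\frac{(\Gf-\Gc)-g\,\check\pi^l(\Gf-\Gc)}{\check\pi^l(\Gf)},\qquad
u-v=(f-g)\big(\varphi-\pi^l(\varphi)\big)-g\,\check\pi^l\big((f-g)\varphi\big),
\]
so $\|f-g\|$ and $\|u-v\|$ are also at most $C\Delta_l^{1/2}$. In this notation
\begin{equation}\label{eq:key}
e_l=\frac{\hat u}{\hat f}-\frac{\hat v}{\hat g}
=\frac{1}{\hat f}\,(\hat u-\hat v)+\frac{\hat v}{\hat f\hat g}\,(\hat g-\hat f).
\end{equation}

Write either term on the right as $AW$, where $W$ is the factor in parentheses. Then
$\E[W]=0$, and $\E[W^2]\leq C\Delta_l/n$ by Lemma \ref{lem:var}. Also $|A|\leq C$, and
$\Var(A)\leq C/n$ by the same lemma, because $|1/\hat f-1|\leq C|\hat f-1|$ and
$|\hat v/(\hat f\hat g)|\leq C|\hat v|$. Therefore
\[
\E[(AW)^2]\leq\frac{C\Delta_l}{n},\qquad
|\E[AW]|=|\Cov(A,W)|\leq\sqrt{\Var(A)\Var(W)}\leq\frac{C\Delta_l^{1/2}}{n}.
\]
Adding the two terms proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
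By telescoping,
$\widehat\pi^{\Lv}(\varphi)-\pi(\varphi)=\sum_{l=0}^{\Lv}e_l+\pi^{\Lv}(\varphi)-\pi(\varphi)$.
The $e_l$ are independent and $\E[e_0]=0$, so the MSE is at most
\[
2\,\E[e_0^2]+2\sum_{l=1}^{\Lv}\E[e_l^2]
+4\sum_{l=2}^{\Lv}\sum_{q=1}^{l-1}\E[e_l]\,\E[e_q]
+2\big(\pi^{\Lv}(\varphi)-\pi(\varphi)\big)^2.
\]
Apply Lemma \ref{lem:var} to the first term, Lemma \ref{lem:level} to the two sums, and
(A2) 4.\ to the last term.
\end{proof}

\section{On the Strong Error Assumption}\label{app:strong}

The scheme in \cite{jk} takes equal steps in the operational time $L_t$, whereas
\eqref{eq:euler} takes equal steps in $t$. For schemes of the latter kind the strong rate
is known to depend on the subordinator \cite{bjk,zuo}. If $D$ has positive drift, then $L$
has a deterministic Lipschitz constant and the classical rate applies
\cite[Remark 3.1]{zuo}. In general, if \eqref{eq:strong} is assumed with some $\delta_l$
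in place of $\Delta_l$, our proof gives Theorem \ref{thm:main} with $\delta_l,\delta_q$ in
the two sums. The next result shows that (A2) 2.\ can be neither deduced from the other
assumptions nor replaced by a moment condition on $\mu_\theta$. It uses a time change of
the example of Clark and Cameron \cite{cc}.

\begin{prop}
Let $D$ be $\alpha$-stable, $0<\alpha<1$. There is a model with bounded $X_0$ and
reversible kernels that satisfies (A1) and items 1, 3 and 4 of (A2), and for which the
conclusion of Theorem \ref{thm:main} is false.
\end{prop}

\begin{proof}
Take $T=1$, $d_x=2$, $a_\theta=0$ and $\sigma(x)=\operatorname{diag}(1,x_1)$. Let $X_0$ be
uniform on $[0,2\pi]^2$ and $\theta$ uniform on $\Theta=[-1/2,1/2]$. Let
$G_\theta(x,y)=(1+y\theta\sin x_2)/2$ for $y=\pm1$, with $y_1=1$, and let
$\varphi(\theta)=\theta$. Each kernel draws independent samples from its target. The
second coordinate $V^l$ of $X^l_1$ is uniform modulo $2\pi$, and so is that of $X_1$.
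Hence every posterior of $\theta$ equals the prior, and the listed assumptions hold.

Suppose that the conclusion holds, and fix $l\geq1$. Letting $N_q\to\infty$ for all
$q\neq l$, and then $\Lv\to\infty$, gives $(N_l+1)\E[e_l^2]\leq C\Delta_l$. By
\eqref{eq:key} and the central limit theorem, $(N_l+1)^{1/2}e_l$ converges in law to
$\mathcal{N}(0,\|u-v\|^2)$ as $N_l\to\infty$. Thus $\|u-v\|^2\leq C\Delta_l$ by Fatou's
lemma. In this model
\[
u-v=\frac{\theta^2(\sin V^l-\sin V^{l-1})}{G^l_1+G^{l-1}_1},\qquad
\frac{d\check\pi^l}{dQ^l}=G^l_1+G^{l-1}_1\leq\frac32 .
\]
Averaging over $\theta$ and the second coordinate of $X_0$, we obtain
$\E[1-\cos(V^l-V^{l-1})]\leq C\Delta_l$, where the expectation is under the prior.

Put $h=\Delta_l$. For $t\in\{0,2h,\dots,1-2h\}$ let $p_t=L_{t+h}-L_t$ and
$r_t=L_{t+2h}-L_{t+h}$, and set $\Lambda=\sum_tp_tr_t\leq L_1^2$. By \eqref{eq:euler},
\[
V^l-V^{l-1}=\sum_t\big(B^1_{L_{t+h}}-B^1_{L_t}\big)\big(B^2_{L_{t+2h}}-B^2_{L_{t+h}}\big).
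\]
Consequently
$\E[\cos(V^l-V^{l-1})\mid L]=\prod_t(1+p_tr_t)^{-1/2}\leq(1+\Lambda)^{-1/2}$, and so
$\E[\Lambda\wedge1]\leq Ch$. The variable $L_1$ has all moments, and
$m(t):=\E[L_t]=t^\alpha/\Gamma(1+\alpha)$ \cite[Example 9]{jk}. For $0<\gamma<1$ we have
$\Lambda\leq(\Lambda\wedge1)^\gamma(1+L_1^2)$, so H\"older's inequality gives
$\E[\Lambda]\leq C_\gamma h^\gamma$.

On the other hand, $L_b-L_a=\int_0^\infty\mathbf{1}\{a<D_s\leq b\}\,ds$. The Markov
property of $D$ (as in the moment formula of \cite{lageras}) and the concavity of $m$ give
\[
\E[p_tr_t]=\int_t^{t+h}\{m(t+2h-s)-m(t+h-s)\}\,dm(s)
\geq\{m(2h)-m(h)\}\,\frac{m(t+2h)-m(t)}{2}.
\]
Summing over $t$ yields $\E[\Lambda]\geq\frac12(2^\alpha-1)\,m(1)^2h^\alpha$. For
$\gamma>\alpha$ and large $l$ this is a contradiction.
\end{proof}

\end{document}
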